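# Coordinated Path Following of UAVs with a Lifetime Message Budget Independent of the Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered time coordination is meant to keep a fleet of UAVs quiet, but its guarantees only bound the time between two messages. This article bounds the total number of messages over an unlimited mission. We study the second-order coordination law of Kang, Kaminer, Cichella, and Hovakimyan, with coupling gain $a$, damping gain $b$, and a constant tolerance on the estimation error, over fixed digraphs with in-degrees at most $d$. Disturbances are integrable apart from a sufficiently small persistent part.

If $b^2\ge 2ad$ and messages arrive without delay, one local trigger gives every UAV a finite message budget that does not depend on the size or shape of the digraph. The budget is a polynomial, of large degree, in the initial offsets and the disturbance impulse. If $b^2<2ad$, there are a digraph and an initial state for which every rule that meets the tolerance transmits forever. If $b^2\ge4ad$, a simpler trigger has a quadratic budget, even when messages after the initial one are delayed or lost. Lastly, for suitable gains with $2ad\le b^2<4ad$, deciding whether the original trigger ever stops is PSPACE-hard.

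## I. INTRODUCTION

Many multi-vehicle missions require the vehicles to advance along their paths in step and to arrive together. In coordinated path following, each vehicle tracks a target indexed by a virtual time, and the fleet runs a consensus law on these virtual times [3]. Underwater, or when emissions can reveal the fleet, each message used by this law is costly.

Kang et al. [1], [2] therefore let each UAV predict its neighbors' virtual times and transmit only when its own prediction error reaches a threshold. They prove convergence to a neighborhood of coordination and a positive minimum inter-event time. They also observe in simulation that traffic subsides as the fleet recovers from a disturbance. Their theorem does not establish this last property: it allows a message count that grows linearly with mission length, at a rate that depends on the network.

The same gap appears in event-triggered consensus more widely [4], and the survey [5] lists guarantees on communication as a missing part of the theory. De Persis and Frasca [6] bound the polls needed to reach practical consensus on undirected graphs, in terms of the disagreement summed over all edges. Rikos et al. [7] stop transmissions on strongly connected digraphs with a purpose-built quantized algorithm. Finite termination under a positive threshold is also discussed for discrete-time iterations in [8], [9]. Gleizer and Mazo [10] show that event-triggered traffic can be chaotic. We know of no earlier bound on the lifetime transmissions of such a continuous-time law that is uniform over digraphs.

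The contributions are as follows. Throughout, the controller, the estimator, and a constant error tolerance are those of [1].

1. We determine exactly which gains admit a network-independent message budget on the class of digraphs with in-degrees at most $d$. The condition is $b^2\ge2ad$ (Theorem 1). The trigger uses no knowledge of the network. If the fleet starts synchronized, every UAV has a neighbor, and the disturbances are integrable, the coordination error also tends to zero.
2. For $b^2\ge4ad$ we obtain an explicit quadratic budget that survives delays and losses. Its order is optimal among bounds that are uniform in the gains (Theorem 2).
3. We show that the trigger had to be changed. For suitable gains covered by Theorem 1, the original trigger can simulate any polynomial-space computation (Theorem 3).

Several ingredients are classical. Rounding toward zero suppresses limit cycles in passive digital filters [11]. Hysteresis has been used in quantized consensus [12], and our trigger contains a discrete play operator [13]. The hardness proof uses the usual dual-rail simulation of circuits, as in [14]. The main new step is an inequality that charges the total variation created by overshoot to the energy dissipated by the vehicle. Applied at one extremal vehicle, it removes the graph from the estimate.

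Section II fixes notation, and Section III formulates the problem. Section IV presents the triggers and their budgets. Section V treats the original trigger, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

The network is a digraph $\mathcal D$ on $\{1,\dots,n\}$ with Laplacian $L$. UAV $i$ hears the UAVs in $\mathcal N_i$, and its in-degree is $d_i=|\mathcal N_i|$. A UAV with $d_i=0$ is called a *leader*. The digraph has a directed spanning tree if some node reaches all the others.

### B. Signals

We write $\|\cdot\|_p$ for the $L^p$ norm in time, $\mathrm{TV}$ for total variation, and $*$ for convolution. The dead zone

$$\mathrm{dz}_c(s)=\operatorname{sgn}(s)\max\{|s|-c,0\}$$

is 1-Lipschitz and differs from $s$ by at most $c$.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

UAV $i$ tracks the point $p_{d,i}(\gamma_i(t))$ of its desired trajectory, where $\gamma_i$ is its virtual time. The tracking error $e_{PF,i}$ acts on $\gamma_i$ through a term $\bar\alpha_i$ with $|\bar\alpha_i|\le k_{PF}\|e_{PF,i}\|$. As in [1], we treat $\bar\alpha_i$ as an input. Our estimates hold trajectory by trajectory, so this input may be generated by feedback.

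### B. Time Coordination of Multiple UAVs

The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$, where the desired pace $\dot\gamma_d$ is known to every UAV. The controller and estimator of [1] are

$$
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i}(\gamma_i-\hat\gamma_j)+\bar\alpha_i,
\qquad
\ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d),
\tag{1}
$$

with $a,b>0$. A message from UAV $j$ resets $(\hat\gamma_j,\dot{\hat\gamma}_j)$. Each UAV sends an initial message at $t=0$, which we do not count.

Fix a tolerance $h>0$. A transmission rule is *admissible* if it sends finitely many messages in bounded time and keeps $|\gamma_j-\hat\gamma_j|\le h$. It may be centralized or know the future. The *original rule* of [1] transmits $(\gamma_j,\dot\gamma_j)$ whenever the error reaches $h$.

*Remark 1.* The error bound of [1] uses the trigger only through the tolerance, so every admissible rule retains it. A bound of that form holds whenever $b^2\ge2ad$ and $\mathcal D$ has a directed spanning tree. Indeed, each nonzero eigenvalue $\lambda$ of $(a/b^2)L$ satisfies $|\lambda-\frac12|\le\frac12$. Hence $(\operatorname{Im}\lambda)^2<\operatorname{Re}\lambda$, which makes $s^2+s+\lambda$ Hurwitz.

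Let $r$ solve $\ddot r=-b(\dot r-\dot\gamma_d)$ with $\dot r(0)=\dot\gamma_d(0)$ and any $r(0)$. Define

$$
x_i(t)=\frac{(\gamma_i-r)(t/b)}{h},\qquad
\hat x_i(t)=\frac{(\hat\gamma_i-r)(t/b)}{h},\qquad
w_i(t)=\frac{\bar\alpha_i(t/b)}{hb^2}.
$$

The tolerance becomes $1$, and (1) becomes

$$
\ddot x_i+\dot x_i=k_i(u_i-x_i)+w_i,\qquad \ddot{\hat x}_i+\dot{\hat x}_i=0.
\tag{2}
$$

Here $k_i=ad_i/b^2$, and $u_i$ is the average of $\hat x_j$ over $\mathcal N_i$. For a leader, set $u_i=0$.

**Assumption 1.** The digraph is fixed, its in-degrees are at most $d$, and messages arrive without delay.

**Assumption 2.** There are $B\ge1$ and decompositions $w_i=w_i^0+w_i^1$, with $w_i^0$ bounded, such that

$$|x_i(0)|+|\dot x_i(0)|+\|w_i^1\|_1\le B\quad\text{for every } i.$$

The term $w_i^1$ describes gusts and decaying path-following transients, and $w_i^0$ describes a persistent residual. The bound $B$ applies to each UAV separately.

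*Problem (Message Budget).* Find a decentralized admissible rule under which each UAV's number of messages on $(0,\infty)$ is bounded in terms of $B$ and the gains alone.

## IV. MAIN RESULT

**Rule 1.** UAV $i$ keeps a register $\theta_i$, with $\theta_i(0)=x_i(0)$, and updates it whenever $|x_i-\theta_i|$ reaches $\frac14$. The $j$th update moves $\theta_i$ toward $x_i$ by

$$\Delta_j=\frac1{8\sqrt j}.$$

Initially and at each update, the UAV announces

$$
\hat x_i=x_i(0)+\mathrm{dz}_{3/4}\big(\theta_i-x_i(0)\big),\qquad \dot{\hat x}_i=0.
\tag{3}
$$

The rule uses only the UAV's own virtual time and $\dot\gamma_d$, and it does not depend on the choice of $r(0)$. It keeps $|x_i-\hat x_i|\le1$, so all velocities are bounded on bounded intervals. Between updates $j-1$ and $j$, the state $x_i$ moves by at least $\Delta_j$. Since $\sum\Delta_j=\infty$, updates cannot accumulate, and the rule is admissible.

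*Remark 2.* The dead zone biases the estimate toward the UAV's initial schedule, which bounds the amplitude. The partial update makes each reversal of direction lose a fixed amount of total variation. The shrinking step prevents the jumps of the estimate from making up that loss.

In Lemmas 1–3, let $b^2\ge2ad$, let Assumptions 1 and 2 hold, and let Rule 1 be used. Then $k_i$ takes finitely many values in $[0,\frac12]$. The letter $C$ denotes constants that depend only on $a/b^2$. We drop the index $i$ when possible and extend signals by zero to negative times.

For $k>0$, let $g$ be the impulse response of $G(s)=k/(s^2+s+k)$. It satisfies $g(0)=0$ and $\int g=1$, and both $g$ and $\dot g$ decay exponentially. Write

$$
x=x^0+x^1,\qquad x^0=g*w^0/k,\qquad x^1=y+f,\qquad y=g*u.
\tag{4}
$$

The function $f$ is the response to the initial state and to $w^1$. On $[0,\infty)$, the $L^1$ and $L^\infty$ norms of $f$ and $\dot f$ are at most $CB$.

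We suppose that $|x^0|\le\eta\le\frac18$ for every UAV and that leaders have $w^0=0$. For a leader, $x^1=x$, and each of $\|x\|_\infty$, $\|\dot x\|_1$, $\|\dot x\|_\infty$ on $[0,\infty)$ is at most $B$.

**Lemma 1.** *For all $i$ and $t$, $|x_i(t)|\le CB^9$.*

*Proof.* If $x^1\ge B+2$, then (3) gives $0\le\hat x\le x^1-\frac14$. The case $x^1\le-B-2$ is symmetric, and always $|\hat x-x^1|\le2$. Therefore

$$
\hat x^2+\tfrac14|x^1|\le (x^1)^2+17B.
\tag{5}
$$

For $k>0$ we have $u=y+(\dot y+\ddot y)/k$. Squaring gives

$$
u^2=y^2+\frac{1-2k}{k^2}\dot y^2+\frac{\ddot y^2}{k^2}+\dot W,
\qquad
W=\frac{y^2+2y\dot y}{k}+\frac{\dot y^2}{k^2}\ge0.
\tag{6}
$$

Take $0<\epsilon\le1/B$, at most half the smallest decay rate of the kernels $g$, and set

$$E_j(t)=\int_0^te^{-\epsilon(t-s)}\hat x_j(s)^2\,ds.$$

As long as every $E_j\le\epsilon^{-2}$, the same weighted integral of every $u_i^2$ is at most $\epsilon^{-2}$, by convexity. The Cauchy–Schwarz inequality then gives $|y|,|x^1|\le C/\epsilon$.

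Suppose there is a first time $T$ at which some $E_i(T)=\epsilon^{-2}$. If $i$ is a leader, then $\epsilon^{-2}\le CB^2/\epsilon$.

Otherwise, put $\psi(s)=e^{-\epsilon(T-s)}$ and integrate over $[0,T]$. Young's convolution inequality gives $\int\psi W\le C\int\psi u^2$. Since $W(0)=0$, identity (6) yields

$$\int\psi(y^2+\ddot y^2)\le\int\psi u^2+\epsilon\int\psi W\le\epsilon^{-2}+C/\epsilon.$$

Set $K=B/\epsilon$. Inequality (5), together with $(x^1)^2\le y^2+2|x^1||f|$, yields

$$\epsilon^{-2}+\tfrac14\int\psi|x^1|\le\int\psi y^2+CK.$$

Add these two inequalities. On $I=[T-1/\epsilon,T]$, where $\psi\ge e^{-1}$, we obtain

$$\int_I\big(|y|+\ddot y^2\big)\le CK.$$

On any interval of length $\ell$, the Nash-type inequality

$$\int y^2\le C\ell^4\int\ddot y^2+\frac C\ell\Big(\int|y|\Big)^2$$

holds. To see this, subtract the first-order Taylor polynomial and use the equivalence of norms on affine functions. Since $K^{1/5}\le1/\epsilon$, we can cut $I$ into equal pieces of length between $K^{1/5}$ and $2K^{1/5}$. Summing gives $\int_Iy^2\le CK^{9/5}$.

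Finally, $E_i(T-1/\epsilon)\le\epsilon^{-2}$, so

$$(1-e^{-1})\epsilon^{-2}\le\int_I\hat x^2\le3\int_Iy^2+3\|f\|_2^2+\frac{12}\epsilon\le C(B/\epsilon)^{9/5}.$$

In both cases $1/\epsilon\le C'B^9$, with $C'$ independent of $\epsilon$. Enlarge $C'$ if necessary and choose $1/\epsilon=2C'B^9$. Then no such $T$ exists, and $|x^1|\le C/\epsilon$ for all time. ∎

Now fix a horizon $T$ and hold every $\hat x_j$ constant after $T$. For a given UAV, let $t_1<\dots<t_N\le T$ be its update times and $s_j=\pm1$ their directions. Let $m$ be the number of maximal runs of equal directions, and set

$$V=\sum_{j\le N}\Delta_j\ge\sqrt N/8.$$

**Lemma 2.**

*(a) If $|\phi-x|\le\frac1{16}$ on $[0,T]$, then $\mathrm{TV}_{[0,T]}(\phi)\ge V+(m-1)/8$.*

*(b) There is a Lipschitz function $z$, zero for $t\le0$ and constant after $T$, such that*

$$\mathrm{TV}(z)\le V,\qquad \|\dot z\|_2^2\le\int_0^T(\dot x^1)^2,\qquad \|\dot z\|_\infty\le\sup_{[0,T]}|\dot x^1|.$$

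*Moreover, for each integer $J\ge1$ we can write $\hat x=z+\xi+\xi'$ with*

$$\mathrm{TV}(\xi)\le B+\sqrt J,\qquad |\xi'|\le2\eta+1/\sqrt J.$$

*Proof.* In this proof, $\theta_j$ denotes the register after update $j$. Set $t_0=0$ and $s_0=0$. Then $x(0)=\theta_0$, and for $j\ge1$,

$$
x(t_j)=\theta_j+s_j\big(\tfrac14-\Delta_j\big),\qquad \tfrac14-\Delta_j\ge\tfrac18.
\tag{7}
$$

(a) Evaluate $\phi$ at time $0$ and at the last update of each run. By (7), it moves at least as far as the register during the first run. During each later run it moves at least $\frac14-\frac18$ farther.

(b) By (7), $s_j\big(x(t_j)-x(t_{j-1})\big)$ is at least $\Delta_j$, and it is at least $\Delta_j+\frac14$ at a reversal. Put $c_j=s_jx^0(t_j)$. Since $2\eta\le\frac14$,

$$\ell_j:=|x^1(t_j)-x^1(t_{j-1})|\ge\Delta_j-c_j+c_{j-1}.$$

Set $\pi_0=\theta_0$, and let $\pi_j$ be the point nearest to $\theta_j$ within distance $\ell_j$ of $\pi_{j-1}$. Induction gives $|\theta_j-\pi_j|\le\eta+c_j\le2\eta$. Also,

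$$|\pi_j-\pi_{j-1}|+|\theta_j-\pi_j|\le|\theta_{j-1}-\pi_{j-1}|+\Delta_j,$$

so $\pi_0,\dots,\pi_j$ has variation at most $\Delta_1+\dots+\Delta_j$.

Let $z$ interpolate the points $\big(t_j,\mathrm{dz}_{3/4}(\pi_j-x(0))\big)$ linearly. Its increments are at most $|\pi_j-\pi_{j-1}|\le\ell_j$. This gives the three bounds on $z$, the second by the Cauchy–Schwarz inequality.

The remainder $\hat x-x(0)-z$ has magnitude at most $2\eta+\Delta_j$ on $[t_{j-1},t_j)$ and at most $2\eta$ after $t_N$. Let $\xi'$ equal this remainder from time $t_{\min\{J,N\}}$ on, and zero before. Then $\xi=\hat x-z-\xi'$ satisfies

$$\mathrm{TV}(\xi)\le B+2\sum_{j\le J}\Delta_j+2\eta\le B+\sqrt J.\qquad∎$$

When $k>\frac14$, the filter $G$ overshoots and can increase total variation. The next lemma shows that, up to a small uniform error, dissipated energy pays for the increase.

**Lemma 3.** *There is $\Lambda>0$, depending only on $a/b^2$, with the following property. Let $k=k_i>0$, let $Z$ be Lipschitz, zero for $t\le0$, and eventually constant, and let $Y=g*Z$. Then some $\phi$ with $|\phi-Y|\le\frac1{32}$ satisfies*

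$$
\mathrm{TV}(\phi)+\Lambda\|\dot Y\|_2^2\le \mathrm{TV}(Z)+\Lambda\|\dot Z\|_2^2.
\tag{8}
$$

*Proof.* Compare $G$ with a pure delay by setting $D(t)=Y(t)-Z(t-1/k)$. This function decays exponentially. We have

$$1-|G(\mathrm i\omega)|^2=|G(\mathrm i\omega)|^2\,\frac{(1-2k)\omega^2+\omega^4}{k^2},$$

and, as $\omega\to0$,

$$\big|G(\mathrm i\omega)-e^{-\mathrm i\omega/k}\big|=O\big((1-2k)\omega^2+|\omega|^3\big).$$

Hence the ratio

$$\frac{(1+\omega^{-2})\,|G(\mathrm i\omega)-e^{-\mathrm i\omega/k}|^2}{1-|G(\mathrm i\omega)|^2}$$

is bounded near zero, including when $k=\frac12$. It is continuous elsewhere and tends to $1$ at infinity. By Plancherel's theorem,

$$\|D\|_2^2+\|\dot D\|_2^2\le C\big(\|\dot Z\|_2^2-\|\dot Y\|_2^2\big).$$

Take $\phi=Z(\cdot-1/k)+\mathrm{dz}_{1/32}(D)$. The second summand varies only where $|D|\ge\frac1{32}$, so its variation is at most

$$32\int|D\dot D|\le16\big(\|D\|_2^2+\|\dot D\|_2^2\big).$$

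This proves (8) with $\Lambda=16C$. ∎

We can now state the main result.

**Theorem 1.** *Fix $a,b>0$ and an integer $d\ge1$.*

*(i) Let $b^2\ge2ad$. There is a constant $C$, depending only on $a/b^2$, such that the following holds under Assumptions 1 and 2 whenever $\|w_i^0\|_\infty\le d_i/(CB^{18})$ for all $i$. Under Rule 1, every UAV sends at most $CB^{90}$ messages on $(0,\infty)$, and $|\gamma_i-\gamma_j|\le CB^9h$ at all times.*

*(ii) If in addition all $w_i^0=0$, then $\dot\gamma_i-\dot r\to0$. If, furthermore, there is no leader and all $\gamma_i(0)$ are equal, then $\gamma_i-\gamma_j\to0$.*

*(iii) Let $b^2<2ad$. There are a strongly connected digraph with in-degrees $d$ and an initial state for which, without disturbances, every admissible rule sends infinitely many messages.*

*Proof.* (i) By Lemmas 1 and 2 and by (4), a number $M=CB^9\ge B$ bounds $|x|$, $|\theta|$, $|\hat x|$, $|z|$, and $|\dot x^1|$ for every UAV. Fix $T$ and define

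$$P_j=V_j+\Lambda\|\dot z_j\|_2^2,\qquad P=\max_jP_j.$$

Let UAV $i$ attain the maximum. If it is a leader, Lemma 2 gives $P\le CB^2$. Suppose it is not.

Let $J$ be an integer to be chosen, and assume $\eta\le1/\sqrt J$. Average the decompositions in Lemma 2(b) over $\mathcal N_i$ to get $u=Z+\Xi+\Xi'$. By convexity,

$$
\mathrm{TV}(Z)+\Lambda\|\dot Z\|_2^2\le P,\qquad \mathrm{TV}(\Xi)\le B+\sqrt J,\qquad |\Xi'|\le3/\sqrt J.
\tag{9}
$$

Put $Y=g*Z$ and $F=f+g*\Xi$. On $[0,T]$ we have

$$x^1=Y+F+g*\Xi',\qquad \int_0^T|\dot F|\le C(B+\sqrt J).$$

If $J$ exceeds a constant, then $|x-Y-F|\le\frac1{32}$. Take $\phi$ from Lemma 3 and apply Lemma 2(a) to $\phi+F$:

$$
V_i+\frac{m_i-1}8\le \mathrm{TV}(\phi)+C(B+\sqrt J).
\tag{10}
$$

Next,

$$(\dot x^1)^2-\dot Y^2=(\dot F+\dot g*\Xi')(\dot x^1+\dot Y).$$

The last factor is bounded by $CM$. Its $L^1$ norm on $[0,T]$ is at most $C(B+P)$, because $\mathrm{TV}(u)\le B+P$. Lemma 2(b) therefore gives

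$$
\|\dot z_i\|_2^2\le\|\dot Y\|_2^2+CM(B+\sqrt J)+\frac{C(B+P)}{\sqrt J}.
\tag{11}
$$

Add $\Lambda$ times (11) to (10), and use (8) and (9). The term $P=P_i$ appears on both sides and cancels, leaving

$$m_i\le C\Big[M(B+\sqrt J)+\frac P{\sqrt J}\Big].$$

Each run moves the register by at most $2M$, so $V_i\le2Mm_i$. Also $\|\dot z_i\|_2^2\le MV_i$. Consequently

$$P\le C_1\Big[M^3(B+\sqrt J)+\frac{M^2P}{\sqrt J}\Big],$$

where we may take the constant $C_1$ as large as we like. Choose $J=\lceil4C_1^2M^4\rceil$. The hypothesis on $w^0$, with a large enough constant, ensures $\eta\le1/\sqrt J\le\frac18$. We obtain $P\le CM^5$.

Every UAV thus makes at most $64P^2\le CB^{90}$ updates by time $T$, and $T$ is arbitrary. The bound on $\gamma_i-\gamma_j$ follows from Lemma 1.

(ii) After the last message every $u_i$ is constant. Since $w_i$ is integrable, $\dot x_i\to0$, and $x_i\to u_i$ unless $i$ is a leader. For a synchronized start, choose $r(0)$ so that all $x_i(0)=0$. Then (3) gives $|\hat x_i|\le\max\{|x_i|-\frac12,0\}$. In the limit, $H=\max_i|\hat x_i|$ satisfies $H\le\max\{H-\frac12,0\}$. Hence $H=0$, and every $x_i\to0$.

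(iii) Arrange $\ell$ groups of $d$ UAVs in a ring, and let each UAV hear the whole preceding group. Then $k=ad/b^2>\frac12$. With $\beta=2\pi/\ell$, the characteristic factor $s^2+s+k(1-e^{\mathrm i\beta})$ has the root

$$s=\mathrm ik\beta+k(k-\tfrac12)\beta^2+O(\beta^3).$$

For large $\ell$, this root has positive real part. Under any admissible rule, the corresponding modal coordinate satisfies $|\dot\zeta-s\zeta|\le c$, with $c$ independent of the rule and of the initial state. It diverges if $|\zeta(0)|>c/\operatorname{Re}s$. If there were finitely many messages, all estimates would converge, and admissibility would keep $x$ bounded. Then (2) would keep $\dot x$ bounded as well, a contradiction. ∎

*Remark 3.* If $\ddot\gamma_d\to0$, then $\dot r-\dot\gamma_d\to0$. Under the hypotheses of part (ii), both objectives are then met asymptotically with finitely many messages. For the gains simulated in [1], $a=3.75$ and $b=4.82$, part (i) covers every digraph with in-degrees at most three.

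The exponents in Theorem 1 are not optimized and are too large for design. With more damping, a simpler rule does much better.

**Rule 2.** Start from $\hat x_i(0)=x_i(0)$ and keep $\dot{\hat x}_i=0$. Whenever $|x_i-\hat x_i|$ reaches $1$, move $\hat x_i$ toward $x_i$ by $\frac12$ and announce it.

**Theorem 2.**

*(i) Let $b^2\ge4ad$, let the digraph be fixed with in-degrees at most $d$, and suppose that $|w_i^0|\le k_i/4$ and*

$$\max_i\big(|x_i(0)|+2|\dot x_i(0)|\big)+2\int_0^\infty\max_i|w_i^1|\,dt\le B.$$

*Under Rule 2, every UAV sends at most $48B^2$ messages. This remains true if messages after the initial one are delayed or lost arbitrarily, provided each receiver uses the most recently issued value it has received.*

*(ii) For every $B\ge28$, there are gains, a digraph with a directed spanning tree, and an initial state satisfying these hypotheses with $w=0$, such that every admissible rule makes some UAV send at least $B^2/100$ messages.*

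*Proof.* (i) Let $0\le\mu\le\nu$ satisfy $\mu+\nu=1$ and $\mu\nu=k$. For $k>0$, the kernel $g$ is now a probability density, so $|x^0|\le\frac14$. With $v=x^1+\dot x^1/\nu$,

$$
\dot x^1=\nu(v-x^1),\qquad \dot v=\mu(u-v)+w^1/\nu,\qquad \nu\ge\tfrac12.
\tag{12}
$$

Let $B(t)$ be the left side of the hypothesis, with the integral stopped at $t$. While all estimates are bounded by $B(t)$, so are $v$ and $x^1$, by (12). An upward update gives $\hat x=x-\frac12\le x^1$, and a downward update is symmetric. By induction, all these signals stay in $[-B,B]$. In particular, velocities are bounded and updates do not accumulate.

Any solution of $\dot v=\mu(u-v)+\varphi$ satisfies

$$\mathrm{TV}(v)\le|u(0)-v(0)|+\mathrm{TV}(u)+2\|\varphi\|_1.$$

Indeed, $u-v$ is the convolution of $e^{-\mu t}$ with a measure of mass at most $|u(0)-v(0)|+\mathrm{TV}(u)+\|\varphi\|_1$. Applying this to both equations in (12) gives $\mathrm{TV}(x^1)\le \mathrm{TV}(u)+3B$ on $[0,T]$.

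Choose the UAV whose estimate has the largest variation $V$ on $[0,T]$, and let $m$ be its number of runs. It uses an ordered subsequence of each neighbor's values, so $\mathrm{TV}(u)\le V$. As in Lemma 2(a), $\mathrm{TV}(x^1)\ge V+m/4$. Thus $m\le12B$ and $V\le2Bm\le24B^2$. Each message contributes $\frac12$ to the variation.

(ii) Let $m=\lfloor B/2\rfloor$, let $Q$ be a large integer, and take $a/b^2=Q^{-m}$. Layer $l\in\{0,\dots,m\}$ has $Q^l$ UAVs, which start at rest at $(-1)^lB$. For $l\ge1$ they hear all of layer $l-1$, so $k_l=Q^{l-1-m}$.

Let $\bar x_l$ be the trajectory of layer $l$ under exact estimates, and put $\tau_j=Q^{m-j+1/2}$ for $1\le j\le m$. By time $\tau_j$, layer $j$ has moved by at most $2Bk_j\tau_j=2BQ^{-1/2}$. The later layers filter it through a probability density with mean

$$\sum_{l>j}1/k_l\le mQ^{-1/2}\tau_j.$$

By Markov's inequality, $\bar x_m(\tau_j)\to(-1)^jB$ as $Q\to\infty$.

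Under any admissible rule, induction gives $|x_i-\bar x_l|\le l$ in layer $l$. For large $Q$, a UAV in the last layer therefore has $(-1)^jx_i(\tau_j)\ge B/4$ and $|\dot x_i|\le1$.

After a message, its estimate moves by at most $3$ within one time unit, unless another message intervenes. By (2), it moves by at most $3/(1-e^{-1})<5$ before the next message. So $x_i$ moves by at most $7$ between messages. The UAV sends at least $(m-1)(B/14-1)\ge B^2/100$ messages. ∎

*Remark 4.* Part (i) covers channels that are open only in prescribed time slots, as proposed in [1], provided receivers keep using their stored estimates. It bounds traffic only. The error bound of Remark 1 requires timely delivery.

## V. COMPARISON WITH THE ORIGINAL TRIGGER

We now return to the original rule and take $b=h=1$.

**Theorem 3.** *For every rational $\kappa\in(\frac14,\frac12]$, there are a rational $a$, an integer $d$ with $ad=\kappa$, and $T_0>0$ for which the following problem is PSPACE-hard. The input is a digraph with a directed spanning tree and in-degrees at most $d$, together with rational offsets $x_i(0)\in(-1,1)$. All $\dot x_i(0)=0$ and $w=0$. The task is to distinguish two outcomes under the original rule:*

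- *the fleet sends finitely many messages;*
- *some UAV transmits in every time interval of length $T_0$.*

On these same inputs, Rule 1 sends at most a constant number of messages per UAV, by Theorem 1 with $B=1$.

*Proof.* Let $e=x-\hat x$, and call $q=\hat x+\dot{\hat x}$ the *level* of a UAV. Between transmissions, $q$ is constant and

$$
\ddot e+\dot e=k(u-x)=k(u-\hat x-e).
\tag{13}
$$

A transmission adds $e+\dot e$ to $q$ and resets $e$ and $\dot e$ to zero. Every threshold crossing below is transversal, so it does not matter whether the trigger inequality is strict.

**Step 1: Signed weights.** We first build a network of *cells*. Each obeys (2) and the original rule, with a rational gain $k\le\kappa$. Its input is a rational linear combination of other cells' estimates and the constant $\frac12$, with absolute weights summing to at most $1$. The gains and weights will come from a finite set that depends only on $\kappa$.

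To realize such a network, take $a=1/Q$, where $Q\ge4$ is a common denominator of the gains and their products with the weights. Create one leader at offset $0$. Create three reference groups of $Q$ UAVs at offsets $-\frac12$, $0$, and $\frac12$, each hearing only the leader. They move monotonically toward $0$ and never transmit, so their estimates are constant.

Replace each cell by $Q$ copies with its initial state and $Q$ copies with the opposite state. A weight $\omega$ into a cell of gain $k$ becomes $Qk|\omega|$ edges from copies, or reference UAVs, of the appropriate sign. Fill the in-degree up to $Qk$ from the zero reference group. The dynamics are deterministic and odd, so the copies reproduce the cell and its negative. All in-degrees are at most $d=Q\kappa$.

**Step 2: Overshoot amplifies.** A *repeater* is a cell of gain $\kappa$ whose input is one other cell's estimate. Let $S$ be its unit step response. Since $\frac14<\kappa\le\frac12$, this response overshoots by some $\vartheta\in(0,e^{-\pi}]$, and

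$$\|\dot S\|_1=\frac{1+\vartheta}{1-\vartheta}<1.1.$$

For $\rho\in[0,1)$, let $\Phi(\rho)$ be the value of $\dot S$ when $S$ first reaches $1-\rho$. From $\ddot S+\dot S=\kappa(1-S)$,

$$0<\Phi<\tfrac12,\qquad \Phi'(\rho)=1-\kappa\rho/\Phi(\rho).$$

Thus $\Phi(\rho_*)=2\rho_*$ for some $\rho_*\in(0,\frac14)$, and $\Phi'(\rho_*)=1-\kappa/2$. Define

$$A=\tfrac12+\rho_*,\qquad \frac1{2A}=1-2\lambda,\qquad \delta=\lambda/10.$$

Fix $0<\eta\le\delta/8$ so small that $\Phi'\in[\frac12,1]$ within $3\eta$ of $\rho_*$.

Suppose a repeater is at equilibrium with input $-\frac12+\zeta$ and level $-A+\chi$, where

$$
|\zeta|\le\eta,\qquad |\chi|\le(1+\lambda)\eta.
\tag{14}
$$

If the input jumps by $1$, then $e=\rho+S$ with $\rho=\rho_*+\zeta-\chi$. The repeater transmits within a bounded time, and its level becomes $A+\chi^+$. By the mean value theorem,

$$
|\chi^+|=|\chi+\Phi(\rho)-\Phi(\rho_*)|\le(1+\lambda/2)\eta.
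\tag{15}
$$

Afterwards, $u-\hat x$ moves monotonically from $\rho$ to $\rho-\Phi(\rho)$, so its magnitude is at most $\rho_*+3\eta<\frac12$. By (13), $|e|<0.55$, and there is no second transmission. Downward jumps are symmetric. The repeater thus turns levels near $\pm\frac12$ into levels near $\pm A$.

**Step 3: A reusable logic element.** An *element* is a slow cell, of gain $k\in\{k_1,k_2\}$, followed by a repeater. Its *bit* $\sigma=\pm1$ is the sign of the slow cell's level. Its *output* is the repeater's estimate. The slow cell has a nominal input

$$
U=\big(\tfrac12+\delta\big)\frac{c+c'}2-2\delta(X+X').
\tag{16}
$$

Here $c,c'$ are bits of other elements or their negatives. Each of $X,X'$ is either zero or the Boolean value $(1+\sigma)/2$ of another element.

The actual input replaces each bit by the corresponding output divided by $A$. The absolute weights sum to at most

$$(\tfrac12+3\delta)/A+4\delta\le1-\lambda.$$

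Round them toward zero to rationals, with total error at most $\lambda^2\eta/4$.

Fix a rational ratio $k_2/k_1<\delta/(6\ln(3/\delta))$. The rational gain $k_1$ is chosen last and is small. Below, $o(1)$ refers to $k_1\to0$, uniformly in time and in the network. Start each slow cell at rest at $\sigma/2$. Start each repeater at rest at a rational within $\eta$ of $\sigma A$.

Call an element *excited* if $-\sigma U=\frac12+\delta$, and *idle* if $-\sigma U\le\frac12-\delta$.

*Claim.* As long as every element is excited or idle, and no input bit of an excited element changes, the following hold.

1. An idle element keeps its bit. An excited element switches after a time between $\delta/(6k)$ and $\ln(3/\delta)/k$.
2. Each of its two cells transmits exactly once per switch.
3. The slow level is $\sigma(1+k\delta)/2+\zeta$. The repeater's level, once it has responded, is $\sigma A+\chi$. These errors satisfy (14).

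We argue by induction over the transmissions in time order. Outputs lie in $(-1,1)$, so a slow cell has $|u|,|x|\le1$. By (2) and (13), its $|\dot x|$, $|\dot{\hat x}|$, and $|\dot e|$ are at most $2k$. Its transmissions are therefore at least $1/(2k_1)$ apart, counting the initial one. Its estimate is constant up to $o(1)$ between unit jumps.

At each jump, the following repeater is thus within $o(1)$ of equilibrium. Before the first jump it is silent, by the last estimate of Step 2. By transversality, Step 2 applies up to $o(1)$, and the margin in (15) preserves (14).

Hence there is a constant $t_*$ such that a slow cell whose input bits have not changed in the last $t_*$ time units satisfies

$$
|u-U|\le(1-\lambda)(1+\lambda)\eta+\tfrac14\lambda^2\eta+\tfrac14\lambda^2\eta=(1-\lambda^2/2)\eta.
\tag{17}
$$

The three terms come from level errors, settling, and rounding.

For small $k$, the slow kernel satisfies $0\le g(t)\le2ke^{-kt}$. Each of the at most four inputs switches at intervals of at least $1/(2k_1)$. The times at which (17) may fail therefore contribute $O(k_1)$ to $x$. Let $\dot v=\mu(U-v)$ with $v(0)=x(0)$, where $\mu\in[k,2k]$ is as in (12). Then $|x-v|\le\eta+o(1)$, and so

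$$|e-(v-\sigma/2)|\le2\eta+o(1)\le\delta/3.$$

Since $|v|<1$, a transmission requires $-\sigma v\ge\frac12-\delta/3$. It must occur by the time $-\sigma v$ reaches $\frac12+\delta/3$. Initially and after each switch, $-\sigma v<0$. While the element is idle, $-\sigma v$ stays at most $\frac12-\delta$. While it is excited, $-\sigma v$ approaches $\frac12+\delta$ at rate $\mu$. This proves the timing bounds.

It remains to check the new slow level. Consider an upward switch at time $t$, and let $t'$ be the time of the previous transmission. By (13),

$$\dot e(t)=k\int_{t'}^te^{-(t-s)}\big(u(s)-x(s)\big)\,ds.$$

Here $x(s)=\frac12+\zeta+O(k(1+t-s))$, and (17) holds during the last $\delta/(6k)-t_*$ time units. Therefore

$$\dot e(t)=k\big(\delta+\zeta'-\zeta+o(1)\big)>0\quad\text{for some }|\zeta'|\le(1-\lambda^2/2)\eta.$$

The new level error is $(1-k)\zeta+k(\zeta'+o(1))$, whose magnitude is at most $\eta$. Downward switches are symmetric. This proves the claim. In particular, errors do not accumulate, however long the network runs.

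**Step 4: A clocked circuit.** Let $F:\{0,1\}^p\to\{0,1\}^p$ have each coordinate equal to the NOR of two, possibly equal, coordinates. Fix an initial state $X^0$ and a marked coordinate.

Use four banks of $p$ elements of gain $k_1$, indexed modulo $4$. Let $H$ be the Boolean value of the marked element in bank $0$. Add two clock elements of gain $k_2$, with bits $c_1,c_2$ and nominal inputs

$$U_1=-(\tfrac12+\delta)c_2-2\delta H,\qquad U_2=(\tfrac12+\delta)c_1.$$

The clock states $(-,+)$, $(-,-)$, $(+,-)$, $(+,+)$ define phases $0,1,2,3$ modulo $4$.

An element of bank $l$ takes $X,X'$ in (16) from bank $l-1$, as prescribed by $F$. It takes $c=\pm c_1$ and $c'=\pm c_2$, with signs that make both equal to $1$ in phase $l$. Thus $(c+c')/2$ equals $1,0,-1,0$ in phases $l,\dots,l+3$. Start in phase $1$, with $X^0$ in bank $0$ and zeros in the other banks.

We show inductively that, at the start of phase $s$, bank $s-1$ holds $F^{s-1}(X^0)$ and banks $s$ and $s+1$ hold zeros. During that phase:

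- Banks $s-1$ and $s+1$ are idle, since their nominal inputs lie in $[-4\delta,0]$.
- In bank $s$, the elements with two zero inputs are excited, and the rest are idle.
- In bank $s+2$, the elements holding a one are excited, and the rest are idle.
- If $s$ is even, clock $2$ is excited and clock $1$ is idle.
- If $s$ is odd, $H$ is constant and clock $2$ is idle. Clock $1$ is excited when $H=0$.

In a phase $s\equiv3$, bank $0$ holds zeros, so $H=0$. In a phase $s\equiv1$ with $H=1$, clock $1$ is idle.

By the choice of $k_2/k_1$, all excited bank elements switch before the clock does. So the hypotheses of the claim persist, bank $s$ acquires $F^s(X^0)$, and bank $s+2$ is cleared. This completes the induction.

Suppose the marked coordinate of $F^s(X^0)$ is $1$ for some $s\equiv0\pmod4$, and take the first such $s$. Then phase $s+1$ never ends. All elements become idle, and the fleet sends finitely many messages. If there is no such $s$, every phase ends within $\ln(3/\delta)/k_2$, and the second outcome holds.

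Every slow cell hears the zero reference group, because its absolute weights sum to less than $1$. Hence the leader reaches every UAV.

**Step 5: The reduction.** Given a Boolean circuit $\mathcal C$ with equally many inputs and outputs, and an input $X$, it is PSPACE-hard to decide whether the first bit of some iterate $\mathcal C^j(X)$ is $1$. To see this, take for $\mathcal C$ the transition map of a polynomial-space Turing machine, with the first bit recording acceptance.

Represent each bit together with its complement. The circuit then needs only AND and OR gates of fan-in two. Arrange it in layers and replace each layer by two NOR layers, padding to a depth $\ell\ge4$. Identify the outputs with the inputs, and initialize every other gate with its value on $X$.

Synchronous updating defines a map $F$ as in Step 4. At time $s$, the input layer holds $\mathcal C^{\lceil s/\ell\rceil}(X)$, so every iterate appears at a time divisible by four. Mark the first input. The construction takes polynomial time, which completes the proof. ∎

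*Remark 5.* Taking $\mathcal C$ to be a binary counter gives fleets of $n$ UAVs that fall silent only after $2^{n^{c}}$ messages, for some $c>0$. Theorem 3 is a worst-case statement. It chooses $a$ and $d$ according to $\kappa$, and it uses groups of UAVs with identical initial states.

## VI. CONCLUSION

For the coordination law of [1] on fixed digraphs with in-degrees at most $d$, a lifetime message budget independent of the network exists exactly when $b^2\ge2ad$. It is attained by a local trigger that keeps the original error tolerance and allows integrable disturbances with a sufficiently small persistent part. For suitable gains in this range, it is PSPACE-hard to predict whether the original trigger falls silent. The best degree of the polynomial budget for $2ad\le b^2<4ad$ remains open, as does the effect of delays in that range.
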